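# The Price of Robust Latent Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

An analyst who sorts data into latent types would like the types to stay fixed when only their shares change. We ask what this robustness costs when misfit is squared Euclidean distance, as in $K$-means, and observations may be assigned to types at random. A robust rule can stay within a bounded factor of optimal $K$-means on all finitely supported samples if and only if it may use at least $2^{K-1}$ types. From that threshold on, we determine the worst-case excess misfit up to universal constants. For small $\varepsilon$, guaranteeing a factor $1+\varepsilon$ in all dimensions takes $\exp(\Theta(K\ln K/\varepsilon^2))$ types. The rule attaining the threshold is computed by linear programming and works in any metric space. For likelihood with arbitrary primitive models, a bounded factor against the best two-type mixture requires, in the worst case, one type per outcome.

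## 1 Introduction

Firms sort customers into segments, and economists sort workers and firms into classes. The categories are useful largely because they are expected to outlast the data that produced them. If one segment grows and another shrinks, the analyst would like to report new shares of the same segments. How many categories does she need if they are to be stable in this sense and also fit well?

Samuelson and Steiner (2025) make the stability requirement precise. They view an estimate of latent types as a decomposition of the sample into subsamples, and call it robust if reweighting the subsamples leaves them optimal. They show that maximum likelihood over all mixtures is robust, although it may use one type per observed outcome. The usual way to obtain few types, $K$-means, is not robust. They propose low-dimensional constraints on the subsamples as a robust substitute, but do not bound the resulting loss of fit.

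This paper determines the smallest loss that any robust method can guarantee. We allow every rule that maps finitely supported Euclidean samples to decompositions with at most $L$ subsamples. The *price of robustness* is the least factor by which such a rule, if robust, must in the worst case exceed the misfit of optimal $K$-means. For $K\ge2$ we find three regimes.

1. *Threshold:* The price is infinite when $L<2^{K-1}$, even for data on a line, and finite when $L\ge 2^{K-1}$. Thus $2$-means has a robust substitute with two types, while $3$-means has none with three.

2. *Constant factors:* At the threshold the price is of order $K$. With $4^K$ types it is at most a universal constant.

3. *Nearly lossless fit:* For small $\varepsilon$, a price of $1+\varepsilon$ in all dimensions takes $\exp(\Theta(K\ln K/\varepsilon^2))$ types.

None of the upper bounds depends on the dimension or on the number of outcomes.

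The lower bounds come from one observation. A robust rule must keep its types when one of them comes to dominate the population. Each subsample must therefore be one that $K$-means cannot improve much. A subsample can acquire this property by including a few distant observations, but it needs them at many separate locations. In hierarchical data, each additional location doubles the number of types.

The matching rules first choose the *worst*-fitting decomposition into subsamples that $K$-means cannot improve much. They then pool subsamples whose centers are close. Both steps are robust, and the main work is to show that few types survive.

These guarantees rely on the geometry of the loss. With the Kullback–Leibler cost and arbitrary primitive models, we show that no robust rule can save even one type and retain a general guarantee of fit.

## 2 Robust Rules

### 2.1 Samples and Misfit

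Outcomes lie in a finite subset $X$ of a Euclidean space. A *sample* is a distribution $q\in\Delta(X)$. For any finitely supported measure $\nu$, let

$$V_K(\nu)=\inf_{b_1,\dots,b_K}\sum_x\nu(x)\min_k|x-b_k|^2 .$$

This is the misfit of optimal $K$-means. For a distribution $\nu$, $V_1(\nu)$ is its variance. Some results allow $X$ and the centers $b_k$ to lie in any metric space, with loss $d(x,b)^\gamma$ for some $\gamma\ge1$. We say so when they do.

In either case $V_K$ is an infimum of linear functions. These can be taken uniformly bounded, because a center farther than $\operatorname{diam}X$ from $X$ is useless. Hence $V_K$ is concave and continuous on $\Delta(X)$.

A *decomposition* of $q$ is a finitely supported distribution $\tau$ on $\Delta(X)$ with $\sum_\nu\tau(\nu)\nu=q$. Its support consists of the *subsamples*, one for each latent type. Subsamples may overlap, so observations with the same outcome can be assigned to different types. Each subsample is fitted by its best single center, and the *misfit* of $\tau$ is $\sum_\nu\tau(\nu)V_1(\nu)$.

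### 2.2 Robustness

A *reweighting* of $\tau$ is a distribution $r$ with $\operatorname{supp}r\subseteq\operatorname{supp}\tau$. It decomposes the sample $q^r=\sum_\nu r(\nu)\nu$. A *rule with $L$ types* assigns to every sample $q$ a decomposition $\tau_q$ with at most $L$ subsamples.

**Definition 1.** *A rule is* robust *if $\tau_{q^r}=r$ for every sample $q$ and every reweighting $r$ of $\tau_q$.*

This is the local robustness of Samuelson and Steiner (2025, Definition 2), stated for a single-valued rule.

**Example 1.1** (Two Pairs). The sample is uniform on $\{0,\delta,1,1+\delta\}$, with $\delta$ small. An optimal $3$-means solution isolates the two low outcomes and pools the two high ones. Now reduce the share of each low type to $t/2$. The old types have misfit $(1-t)\delta^2/4$, whereas pooling the low pair and separating the high pair gives $t\delta^2/4$. As $t\to0$, keeping the old types costs an unbounded factor. ▲

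**Definition 2.** *The* price of robustness *$\rho(K,L)$ is the infimum of the numbers $\alpha$ with the following property. For every finite subset $X$ of every Euclidean space, some robust rule with $L$ types has misfit at most $\alpha V_K(q)$ at every $q\in\Delta(X)$.*

### 2.3 The Price of Robustness

Throughout, $K\ge2$ and

$$h=\lfloor\log_2L\rfloor .$$

The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

**Theorem 1.** *If $L<2^{K-1}$, then $\rho(K,L)=\infty$. If $L\ge2^{K-1}$, then*

$$c\,\psi(K,h)\le\rho(K,L)-1\le C\,\psi(K,h),$$

*where*

$$\psi(K,h)=\frac{K}{h+2-K}+\min\left\{1,\sqrt{\frac{K\ln K}{h}}\right\}.$$

Thus $L$ robust types can compete with $\lfloor\log_2L\rfloor+1$ ordinary ones, and with no more. The first term of $\psi$ governs the price near the threshold. The second governs its approach to one. In particular, for $\varepsilon$ below a universal constant, the least $L$ with $\rho(K,L)\le1+\varepsilon$ has $\ln L$ of order $K\ln K/\varepsilon^2$.

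The theorem combines Propositions 1–4 below. Appendix A.6 assembles them.

## 3 Obstructions and Constructions

### 3.1 Irreducible Subsamples

Call $\nu$ *$\alpha$-irreducible* if $V_1(\nu)\le\alpha V_K(\nu)$.

**Lemma 1.** *For a decomposition $\tau$, the following are equivalent:*

*(i) every reweighting $r$ has misfit at most $\alpha V_K(q^r)$;*

*(ii) the same holds for every reweighting with $\operatorname{supp}r=\operatorname{supp}\tau$;*

*(iii) every subsample of $\tau$ is $\alpha$-irreducible.*

*Proof.* Clearly (i) implies (ii). Letting $r$ concentrate on one subsample and using continuity shows that (ii) implies (iii). Under (iii), concavity gives $\sum r(\nu)V_1(\nu)\le\alpha\sum r(\nu)V_K(\nu)\le\alpha V_K(q^r)$. ■

**Example 1.2** (Borrowing Outliers). Let $\nu$ spread mass $1-t$ evenly over the high pair and mass $t=\delta^2/4$ evenly over the low pair. Then $V_1(\nu)\approx\delta^2/2$. A second center can separate the high pair or serve the low pair, but it cannot do both, so $V_2(\nu)\approx\delta^2/4$. This subsample and its mirror image decompose the uniform sample. By Lemma 1, they stay within a factor of about two of $2$-means under every reweighting.

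A third center defeats the construction, since $V_3(\nu)\le t\delta^2/4$. Seen from the high pair, the two low outcomes are essentially one location. ▲

Overlap between subsamples is indispensable. Partition the uniform sample on $\{\lambda,\lambda^2,\dots,\lambda^{L+1}\}$ into at most $L$ blocks. Some block has at least two outcomes. If its largest outcome is $\lambda^j$, then as $\lambda\to0$ its variance is of order $\lambda^{2j}$, while its $2$-means misfit is at most $\lambda^{2j+2}$. Robust rules that partition the outcomes therefore have an infinite price for every $L$.

### 3.2 Lower Bounds

The first obstruction iterates the two-pair example.

**Proposition 1.** *Let $\alpha<(h+1)/(h+2-K)$ if $L\ge 2^{K-1}$, and let $\alpha$ be arbitrary otherwise. There is a finite $X\subset\mathbb R$ whose uniform sample has no decomposition into at most $L$ subsamples that are all $\alpha$-irreducible. When $L<2^{K-1}$, this holds for every loss $|x-b|^\gamma$ with $\gamma\ge1$.*

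The second replaces each pair with many points on a sphere. Seen from one of these points, all the others lie in roughly the same direction. A single extra center then removes a fixed fraction of their misfit, however numerous they are.

**Proposition 2.** *Let $L\ge2$ and $\alpha=1+c\min\{1,\sqrt{K\ln K/h}\}$, for a sufficiently small $c$. There is a finite Euclidean set whose uniform sample has no decomposition into at most $L$ subsamples that are all $\alpha$-irreducible.*

Both propositions concern every decomposition of one full-support sample. By Lemma 1, they also apply to set-valued methods, to methods defined only on full-support samples, and to constraints chosen after the sample is seen.

They apply as well if invariance is required only when each share changes by at most one percent. Repeating such changes reaches every reweighting in part (ii) of the lemma.

### 3.3 Rules That Attain the Bounds

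Our rules have two steps.

1. Fix a class of admissible distributions, all of them irreducible. Decompose the sample into admissible *pieces* so as to maximize total misfit.
2. Pool pieces whose centers are close relative to their dispersion.

Minimizing misfit in the first step would return one point mass per outcome. Maximizing it ensures that no fractions of the pieces can be recombined into an admissible piece with greater misfit. We show that any large collection of well-separated pieces allows such a recombination. Hence few groups remain after the second step.

**Proposition 3.** *Let $X$ be a finite subset of any metric space, with loss $d^\gamma$ and $\gamma\ge1$. For every integer $h\ge1$ there is a robust rule with $2^h$ types whose misfit is at most*

$$306^\gamma\,\frac{h+2}{h+2-K}\,V_K(q)$$

*for all samples $q$ and all $K\le h+1$. It is computed by $|X|^2+1$ linear programs with $O(|X|^3)$ variables and constraints, followed by one greedy pass.*

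The rule does not need to know $K$. The case $\gamma=1$ covers $K$-median, whose threshold is therefore also $2^{K-1}$. We have not tried to optimize the constant.

**Proposition 4.** *Let $X$ be a finite Euclidean set, with squared loss, and let $0<\varepsilon\le1/2$. There is a robust rule with at most $\exp(CK\ln K/\varepsilon^2)$ types whose misfit is at most $(1+4\varepsilon)V_K(q)$ for all samples $q$.*

We make no claim about the running time of this second rule.

### 3.4 Likelihood

The guarantees carry over to Gaussian mixtures with a known covariance $\sigma^2I$. Up to a normalizing constant, the negative log-likelihood of a mixture is

$$\Phi=-\sum_xq(x)\ln\sum_z\pi_z\,e^{-|x-b_z|^2/2\sigma^2}.$$

Every $K$-component mixture has $\Phi\ge V_K(q)/2\sigma^2$. Given a decomposition with $L$ types, use its shares as the prior and its means as the centers. For each observation, retain only the term of its assigned type in the inner sum. This gives $\Phi\le\text{misfit}/2\sigma^2+\ln L$. A rule within a factor $\alpha$ of $K$-means thus has $\Phi$ at most $\alpha$ times that of the best $K$-component mixture, plus $\ln L$.

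No such guarantee exists for arbitrary primitives. Given a finite set $\mathcal P\subset\Delta(X)$, let $F_K(\nu)$ be the least divergence $\mathrm{KL}(\nu\|p)$ over mixtures $p$ of at most $K$ elements of $\mathcal P$. The function $F_1$ is the misspecification cost of Samuelson and Steiner.

**Proposition 5.** *For every $n\ge3$ and $A>0$ there is a finite set of full-support primitives on $n$ outcomes with the following property. Every robust rule with fewer than $n$ types has*

$$\sum_\nu\tau_q(\nu)F_1(\nu)>A\,\big(1+F_2(q)\big)$$

*at some full-support sample $q$.*

With $n$ types, unconstrained maximum likelihood is robust and has cost at most $F_2(q)$. A general guarantee of fit therefore requires the full Carathéodory number of types.

## 4 Literature

The robustness notion, the decomposition framework and the comparison with $K$-means come from Samuelson and Steiner (2025). Their Corollary 7 bounds the number of types under a separable constraint. Our results quantify the fit that this or any other robust method can achieve. Economic uses of $K$-means include Bonhomme et al. (2022) and Jehiel and Weber (2025).

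Our first step is a concavification problem, as in Kamenica and Gentzkow (2011). Its invariance is the locally invariant posteriors property studied by Caplin et al. (2022).

For partitions, robustness is close to the cluster-proportion and cluster-omission conditions of Fisher and Van Ness (1971). Ackerman et al. (2012) classify clustering methods by their response to weights, and Kleinberg (2002) proves an impossibility theorem for different axioms. These papers do not bound the fit of invariant methods. Dasgupta and Long (2005) bound the cost of another structural requirement, nestedness, and find a constant factor for the maximum cluster radius.

Among recent papers, Malik et al. (2026) study distributionally robust $K$-means, and Bayati et al. (2026) certify how much distribution shift a given clustering withstands before a split or merge is warranted. We know of no earlier result on how many types an exactly invariant rule needs to compete with $K$-means.

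Lindsay (1983) bounds the number of maximum likelihood types by the number of distinct observations. Polyanskiy and Wu (2020) and Han et al. (2026) obtain logarithmic and polylogarithmic bounds for Gaussian mixtures under random sampling. Their kernel has a fixed scale, whereas our guarantees hold for every sample and at all scales.

Several tools are borrowed.

- The certificate in Appendix A.4 is the dual of the facility-location program used by Jain and Vazirani (2001).
- The pooling step adapts the consolidation step of Charikar et al. (2002).
- Removing balanced batches until few items remain recalls Misra and Gries (1982).
- A related notion of irreducibility appears in Kumar et al. (2010).
- Appendix A.5 uses an energy-increment argument, as in Frieze and Kannan (1999). It also uses the dichotomy between many scales and many points at one scale, familiar from metric Ramsey theory (Bartal et al., 2005).

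## 5 Summary

Latent types can be made exactly invariant to changes in their shares while fitting almost as well as $K$-means. The number of types needed does not depend on the size or dimension of the data, but it is exponential in $K$. A bounded worst-case factor requires $2^{K-1}$ types, and a small excess $\varepsilon$ requires $\exp(\Theta(K\ln K/\varepsilon^2))$. Both guarantees rely on overlapping subsamples, and neither extends to arbitrary likelihood models.

These are worst-case results, and particular data may need far fewer types. Our rules may also change discontinuously under perturbations other than reweightings. Whether continuity in all directions raises the threshold is an open question.

## A Proofs

We use two elementary facts.

First, suppose the uniform distribution on $N$ outcomes is decomposed into fewer than $N$ subsamples. Then some subsample satisfies

$$\max_x\nu(x)\le1-1/N. \tag{1}$$

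To see this, choose a mode of each subsample. Some outcome is not chosen, and some subsample gives that outcome mass at least $1/N$.

Second, for squared Euclidean loss write $G_K=V_1-V_K$. If $\nu$ has mean $\mu$, then

$$G_K(\nu)=\max\sum_A\nu(A)\,|\mu_A-\mu|^2. \tag{2}$$

The maximum is over partitions into at most $K$ sets $A$, and $\mu_A$ is the conditional mean on $A$. Sets of zero mass are ignored.

### A.1 Proof of Proposition 1

Let $n=h+1$, so that $L<2^n$. Take

$$X=\Big\{\sum_{j=1}^n\lambda^jy_j:\ y\in\{0,1\}^n\Big\}$$

with $\lambda$ small. A *cell of depth $j$* fixes $y_1,\dots,y_j$. Its diameter is at most $2\lambda^{j+1}$, and its convex hull is at distance at least $\lambda^j/2$ from that of its sibling.

Fix any $\nu$ satisfying (1) with $N=2^n$. The limits below are taken as $\lambda\to0$ and are uniform in $\nu$.

Starting from $A_0=X$, let $A_j$ be a heaviest child of $A_{j-1}$. Let $B_j$ be the other child and $w_j=\nu(B_j)$. Since $\sum_jw_j\ge2^{-n}$, for small $\lambda$ there is a first index $J$ with $w_J\ge\sqrt\lambda$. Set $T=\sum_{j\le J}w_j\lambda^{\gamma j}$.

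Any center is at distance at least $\lambda^j/4$ from all of $A_j$ or from all of $B_j$. Both sets have mass at least $w_j$. Hence $V_1(\nu)\ge4^{-\gamma}T/n$.

Form $\nu'$ by moving the mass of each $B_j$, $j\le J$, to a point $x_j\in B_j$, and the mass of $A_J$ to a point $x_0\in A_J$. The expected $\gamma$-th power of the displacement is at most

$$2^\gamma\big(\lambda^\gamma+\lambda^{\gamma-1/2}\big)T=o\big(V_1(\nu)\big). \tag{3}$$

If $J\le K-1$, then $\nu'$ has at most $K$ atoms, so $V_K(\nu)=o(V_1(\nu))$. This always happens when $L<2^{K-1}$, which proves that case.

Now let $\gamma=2$ and $J\ge K$. By Minkowski's inequality, passing from $\nu$ to $\nu'$ changes $\sqrt{V_1}$ and $\sqrt{V_K}$ by at most the square root of (3). It thus suffices to bound $V_K(\nu')/V_1(\nu')$.

Let $u$ be the mean of $\nu'$ conditional on $\{x_0,x_J\}$. Let $t_J$ be the weighted sum of squares of these two atoms about $u$. For $j<J$ let $t_j=w_j(x_j-u)^2$, and put $t=\sum_{j\le J}t_j$. By the Cauchy–Schwarz inequality,

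$$V_1(\nu')=t-\Big(\sum_{j<J}w_j(x_j-u)\Big)^2\ge(1-n\sqrt\lambda)\,t .$$

Select the $K-1$ largest of the numbers $t_j$.

- If $J$ is not selected, place centers at $u$ and at the selected $x_j$.
- If $J$ is selected, place them at $x_0$ and at the selected $x_j$. For $j<J$ we have $|x_j-x_0|\le(1+4\lambda)|x_j-u|$.

In both cases,

$$V_K(\nu')\le(1+4\lambda)^2\,\frac{J-K+1}{J}\,t\le(1+4\lambda)^2\,\frac{n-K+1}{n}\,t .$$

Hence $V_K(\nu)/V_1(\nu)\le(h+2-K)/(h+1)+o(1)$. ■

### A.2 Proof of Proposition 2

Put

$$\varepsilon=\min\{1,\sqrt{K\ln K/h}\},\qquad n=\lceil2K/\varepsilon\rceil,\qquad D=\lceil(\ln K)/\varepsilon\rceil .$$

Then $nD\ge2h\ge h+1$.

Let $Y$ be a maximal subset of the unit sphere of $\mathbb R^{D+1}$ with pairwise distances at least $1/2$. Balls of radius $1/2$ around the projections of its points cover the unit ball of $\mathbb R^D$, so $|Y|\ge2^D$. With $\lambda=1/100$, take

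$$X=\Big\{\sum_{j=1}^n\lambda^jy_j:\ y_j\in Y\Big\}.$$

Define cells as before. A cell of depth $j$ lies within $\lambda^j/99$ of its partial sum. Hence its diameter is at most $3\lambda^{j+1}$, and distinct cells of depth $j$ are more than $0.4\lambda^j$ apart.

Since $|X|\ge2^{nD}>L$, some subsample has $V_1>0$. It therefore suffices to show that every $\nu\in\Delta(X)$ satisfies

$$G_K(\nu)\ge c\,\varepsilon\,V_1(\nu). \tag{4}$$

Let $X=A_0\supset\dots\supset A_{J-1}=A$ be the cells of mass greater than $1/2$. For $1\le j<J$, put $B_j=A_{j-1}\setminus A_j$ and $w_j=\nu(B_j)$. Let $T=\sum_{j<J}w_j\lambda^{2j}$. Let $\sigma=\lambda^J$ if $J\le n$, and $\sigma=0$ otherwise. Placing a center in $A$ gives

$$V_1(\nu)\le9(T+\sigma^2).$$

*Case 1: $T\ge\sigma^2$.* Let $y$ be the $j$-th letter shared by the points of $A$. Any other $y'\in Y$ has $\langle y-y',y\rangle=|y-y'|^2/2\ge1/8$. Thus, for $x\in A$ and $x'\in B_j$,

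$$\langle x-x',y\rangle\ge\lambda^j\Big(\frac18-\frac2{99}\Big)\ge\frac{\lambda^j}{10}.$$

So $|\mu_A-\mu_{B_j}|\ge\lambda^j/10$. Since $\nu(A)\ge\sum_jw_j$,

$$\nu(A)|\mu_A-\mu|^2+\sum_{j<J}w_j|\mu_{B_j}-\mu|^2\ge\frac12\sum_{j<J}w_j|\mu_A-\mu_{B_j}|^2\ge\frac T{200}.$$

The left side has at most $n+1$ terms. Use the sets with the $K-1$ largest terms as clusters, and pool any others. By (2),

$$G_K(\nu)\ge\frac{K-1}{n+1}\cdot\frac T{200}.$$

As $V_1(\nu)\le18T$, this proves (4).

*Case 2: $T<\sigma^2$.* The ball of radius $\sigma/5$ about $\mu$ meets at most one cell of depth $J$, and that cell has mass at most $1/2$. Hence $\mathrm E_\nu|x-\mu|\ge\sigma/10$.

Draw independent standard Gaussian vectors $g_1,\dots,g_K$ in $\mathbb R^{D+1}$. Assign each $x$ to an index maximizing $\langle g_k,x-\mu\rangle$. By (2) and Cauchy–Schwarz,

$$\mathrm E_\nu\max_k\langle g_k,x-\mu\rangle\le\max_k|g_k|\,\sqrt{G_K(\nu)} .$$

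Now average over the $g_k$. The standard estimates $\mathrm E\max_k\langle g_k,v\rangle\ge c\sqrt{\ln K}\,|v|$ and $\mathrm E\max_k|g_k|\le\sqrt{D+1}+\sqrt{2\ln K}$ give

$$G_K(\nu)\ge c\,\frac{\ln K}{D}\,\sigma^2 .$$

As $V_1(\nu)\le18\sigma^2$, this proves (4). ■

### A.3 The Two Steps Preserve Robustness

Let $\mathcal K$ be a convex cone in a real vector space. Let $M$ be a linear map from that space to $\mathbb R^X$, and let $f_1,f_2,\dots$ be a finite or infinite sequence of linear functionals. Call $\xi\in\mathcal K$ *optimal* if it maximizes $(f_1,f_2,\dots)$ lexicographically over $\{\xi'\in\mathcal K:M\xi'=M\xi\}$.

**Lemma 2.** *If $\xi=\xi_1+\dots+\xi_m$ is optimal and each $\xi_i\in\mathcal K$, then $\xi^r=\sum_ir_i\xi_i$ is optimal for all $r_1,\dots,r_m\ge0$.*

*Proof.* Suppose $\xi'\in\mathcal K$ has $M\xi'=M\xi^r$ and is better than $\xi^r$. For small $t>0$,

$$\xi+t(\xi'-\xi^r)=\sum_i(1-tr_i)\xi_i+t\xi'$$

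lies in $\mathcal K$, has image $M\xi$, and is better than $\xi$. ■

A *first step* writes each sample as a finite sum $q=\sum_i\pi_i\nu_i$. Piece $i$ has a label in a fixed ordered set, a mass $\pi_i>0$, a distribution $\nu_i$ and a center $a_i$. Its *radius* is

$$s_i=\Big(\sum_x\nu_i(x)\,d(x,a_i)^\gamma\Big)^{1/\gamma}.$$

The step is *invariant* if, for every probability vector $\pi'$ on these pieces, the sample $\sum_i\pi'_i\nu_i$ receives the same pieces with masses $\pi'_i$. Pieces of zero mass are dropped.

*Pooling with tolerance $\theta$* visits the pieces in increasing order of radius, with ties broken by label. Piece $i$ joins the earliest existing *leader* $j$ with $d(a_i,a_j)\le\theta s_i$. If there is none, it becomes a leader. Each leader and its followers form one subsample, and identical subsamples are identified. Distinct leaders satisfy

$$d(a_i,a_j)>\theta\max\{s_i,s_j\}. \tag{5}$$

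**Lemma 3.** *An invariant first step followed by pooling is a robust rule.*

*Proof.* A reweighting multiplies all masses within a group by a common factor. By invariance, the first step returns the same pieces, except for whole groups of weight zero. Pooling does not use the masses.

Deleting whole groups does not affect the other groups either. By induction along the order, a surviving leader still has no earlier leader in range. Likewise, a surviving follower still has the same earliest leader in range. The rule therefore returns the same subsamples with their new weights. ■

### A.4 Proof of Proposition 3

*The rule.* For $a\in X$, write $\ell_a(\nu)=\sum_x\nu(x)d(x,a)^\gamma$. Let $\mathcal K_a$ be the set of $\nu\in\mathbb R_+^X$ for which some $v\in\mathbb R_+^X$ satisfies

$$\ell_a(\nu)\le9^\gamma\sum_xv(x), \tag{6}$$

$$\sum_x\big(v(x)-\nu(x)d(x,b)^\gamma\big)_+\le\frac1{h+2}\sum_xv(x)\quad\text{for all }b\in X. \tag{7}$$

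This is a polyhedral convex cone. It contains the point mass $\delta_a$, with $v=0$.

The first step solves

$$\max\ \sum_{a\in X}\ell_a(\xi_a)\quad\text{s.t.}\quad\xi_a\in\mathcal K_a\ \text{ for all }a,\qquad\sum_a\xi_a=q. \tag{8}$$

Ties are broken lexicographically in the coordinates $\xi_a(x)$. The feasible set is a polytope containing $(q(a)\delta_a)_a$, so the selected solution exists and is unique. Linearizing (7) takes one variable for each triple $(a,b,x)$, which gives the stated number and size of the programs.

Each nonzero $\xi_a=\pi_a\nu_a$ is a piece with label and center $a$. The step is invariant by Lemma 2. We pool with tolerance $16$, and Lemma 3 shows that the rule is robust.

*Misfit.* Let $\nu\in\mathcal K_a$ have certificate $v$. For any $b_1,\dots,b_K\in X$,

$$v(x)\le\nu(x)\min_kd(x,b_k)^\gamma+\sum_k\big(v(x)-\nu(x)d(x,b_k)^\gamma\big)_+ .$$

Moving an arbitrary center to its nearest point of $X$ at most doubles its distance from each outcome. Summing over $x$ and using (7) therefore gives

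$$\Big(1-\frac K{h+2}\Big)\sum_xv(x)\le2^\gamma V_K(\nu).$$

By (6), $\ell_a(\nu)\le18^\gamma\frac{h+2}{h+2-K}V_K(\nu)$.

By Minkowski's inequality, serving a piece from its leader's center multiplies its cost by at most $17^\gamma$. Summing over pieces and using $\sum_a\pi_aV_K(\nu_a)\le V_K(q)$ gives the stated bound.

*Number of types.* Suppose the set $S_1$ of leaders has more than $2^h$ elements. We construct an improvement in (8).

For $j=1,\dots,h+1$, choose two points that attain the diameter of $S_j$, and denote this diameter by $8R_j$. Assign each point of $S_j$ to the nearer of the two. Let $S_{j+1}$ be a largest class, and let $a_j$ be the chosen point of the other class. Then $|S_j|>2^{h+1-j}$, so each step is possible. By the triangle inequality,

$$4R_j\le d(a_j,a)\le8R_j\quad\text{for all }a\in S_{j+1}. \tag{9}$$

Finally, choose $a^*=a_{h+2}\in S_{h+2}$ and set $R_{h+2}=R_{h+1}$. The numbers $R_j$ are positive and nonincreasing. By (5), $s_{a_j}\le R_j/2$ for all $j\le h+2$.

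Let $U_j=\{x\in X:d(x,a_j)\le R_j\}$. Markov's inequality gives $\nu_{a_j}(U_j)\ge1/2$. For $j<l$, (9) gives

$$d(U_j,U_l)\ge4R_j-R_j-R_l\ge R_j+R_l. \tag{10}$$

Define

$$w_j=\frac{R_j^{-\gamma}}{\nu_{a_j}(U_j)}\le2R_j^{-\gamma},\qquad\nu^*=\sum_{j=1}^{h+2}w_j\,\nu_{a_j}\big|_{U_j}.$$

Set $v=R_j^\gamma\nu^*$ on $U_j$, and $v=0$ outside these sets. Each $U_j$ has $v$-mass one.

A term in (7) with $x\in U_j$ is positive only if $d(x,b)<R_j$. By (10), for a given $b$ this can occur for at most one $j$. Hence (7) holds. Every point of $U_j$ is within $9R_j$ of $a^*$, so (6) holds with $a=a^*$. Thus $\nu^*\in\mathcal K_{a^*}$.

For $j\le h+1$, every point of $U_j$ is at least $3R_j$ from $a^*$. Therefore

$$\ell_{a^*}(\nu^*)\ge3(h+1)>h+2\ge\sum_{j=1}^{h+2}w_js_{a_j}^\gamma. \tag{11}$$

For small $t>0$, subtract $tw_j\nu_{a_j}$ from each $\xi_{a_j}$, and add $t\nu^*$ to $\xi_{a^*}$. Any removed mass that is left over at an outcome $x$ is added to $\xi_x$ as a point mass. The result is feasible because each $\mathcal K_a$ is a convex cone. By (11), it has a higher objective in (8), a contradiction. ■

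### A.5 Proof of Proposition 4

*The rule.* Let

$$\mathcal C=\{\nu\in\Delta(X):G_K(\nu)\le\varepsilon V_1(\nu)\}.$$

This set is compact and contains all point masses. Let $\mathcal K$ be the cone of finite Borel measures $\xi$ on $\mathcal C$, with $M\xi=\int\nu\,d\xi(\nu)$. Let $f_1(\xi)=\int V_1\,d\xi$. Let $f_2,f_3,\dots$ be the integrals of a countable dense family of continuous functions on $\mathcal C$.

The set $\{\xi\in\mathcal K:M\xi=q\}$ is nonempty and weakly compact. Successive maximization gives nested nonempty compact sets. Their intersection is a single measure $\xi$, because the functionals separate measures.

This measure has finite support. Otherwise there would be $|X|+1$ disjoint sets of positive measure. The restrictions of $\xi$ to them have linearly dependent images under $M$. Some nonzero signed combination $\zeta$ of the restrictions then has $M\zeta=0$. For small $t$, both $\xi\pm t\zeta$ are feasible and one is lexicographically better than $\xi$.

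The atoms $\nu_i$ of $\xi$ are the pieces. They serve as their own labels, ordered lexicographically. The center $a_i$ is the mean of $\nu_i$, so $s_i^2=V_1(\nu_i)$. We pool with tolerance $\sqrt\varepsilon$. By Lemmas 2 and 3, the rule is robust.

*Misfit.* Serving piece $i$ from the center of its leader $j$ costs $s_i^2+|a_i-a_j|^2\le(1+\varepsilon)s_i^2$. Also $s_i^2\le V_K(\nu_i)/(1-\varepsilon)$. By concavity, the misfit is at most

$$\frac{1+\varepsilon}{1-\varepsilon}V_K(q)\le(1+4\varepsilon)V_K(q).$$

It remains to count the leaders. We first show that $K$-means substantially improves every distribution on the centers.

**Lemma 4.** *For weights $w_i\ge0$ on the pieces, put $\omega=\sum_iw_i\delta_{a_i}$, $B=V_1(\omega)$ and $W=\sum_iw_is_i^2$. If $B>0$, then*

$$G_K(\omega)\ge\frac{\varepsilon B^2}{4(W+B)} .$$

*Proof.* By homogeneity, assume $\sum_iw_i=1$. The mixture $\nu=\sum_iw_i\nu_i$ has variance $W+B>W$. If $\nu$ were in $\mathcal C$, replacing small masses $tw_i$ of the pieces with mass $t$ on $\nu$ would raise $f_1$. Hence $G_K(\nu)>\varepsilon(W+B)$.

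Draw an index $i$ from $w$ and then $x$ from $\nu_i$. Let $Z$ be the cluster of $x$ in an optimal $K$-means partition for $\nu$, and let $\mu$ be the mean of $\nu$. With $\|\cdot\|$ denoting the $L^2$ norm,

$$\sqrt{G_K(\nu)}=\big\|\mathrm E[x-\mu\mid Z]\big\|\le\big\|\mathrm E[x-a_i\mid Z,i]\big\|+\big\|\mathrm E[a_i-\mu\mid Z]\big\| .$$

By (2), the square of the first term on the right is at most $\sum_iw_iG_K(\nu_i)\le\varepsilon W$. The square of the second is $B-\|a_i-\mathrm E[a_i\mid Z]\|^2$. This is at most $G_K(\omega)$, because $\mathrm E[a_i\mid Z]$ takes at most $K$ values. Thus

$$\sqrt{G_K(\omega)}\ge\sqrt\varepsilon\,\big(\sqrt{W+B}-\sqrt W\big)\ge\frac{\sqrt\varepsilon\,B}{2\sqrt{W+B}}. \qquad\blacksquare$$

The next two lemmas bound the number of scales and the number of pieces at one scale.

**Lemma 5.** *Suppose pieces $1,\dots,n$ have centers at distances $r_i>0$ from a point $y$. If $r_{i+1}\le r_i/2$ and $s_i\le\kappa r_i$ throughout, where $\kappa\ge1$, then $n\le96K\kappa^2/\varepsilon$.*

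*Proof.* We may assume $n\ge6$. Take $w_i=r_i^{-2}$. The second moment of $\omega$ about $y$ is $n$, and $W\le\kappa^2n$. Recentering a cluster $A$ from $y$ to its own mean saves at most

$$\frac{\big(\sum_{i\in A}r_i^{-1}\big)^2}{\sum_{i\in A}r_i^{-2}}\le3 .$$

The inequality holds because each $r_i^{-1}$ is at least the sum of its predecessors. Hence $n/2\le n-3\le B\le n$ and $G_K(\omega)\le3K$. Lemma 4 gives $3K\ge\varepsilon n/(32\kappa^2)$. ■

**Lemma 6.** *Suppose $N$ pieces have radii at most $R$, and the pairwise distances between their centers lie in $[\delta R,R]$, where $R>0$ and $0<\delta\le1$. Then $N\le K^{34/(\varepsilon\delta^2)}$.*

*Proof.* Give each center mass $1/N$. Start with one block, and in each round split every block by optimal $K$-means. After $t$ rounds there are at most $K^t$ blocks. Let $b_tR^2$ be the sum of $V_1$ over these blocks.

A block of mass $u$ has $W+B\le2uR^2$. By Lemma 4, splitting it saves at least $\varepsilon B^2/(8uR^2)$. Summing over blocks and applying Cauchy–Schwarz gives

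$$b_t-b_{t+1}\ge\varepsilon b_t^2/8 .$$

Thus $1/b_t$ rises by at least $\varepsilon/8$ per round while it is finite, and $b_t\le8/(\varepsilon t)$.

On the other hand, a block of $k$ centers has

$$V_1=\frac1{Nk}\sum_{i<j}|a_i-a_j|^2\ge\frac{(k-1)\delta^2R^2}{2N}.$$

So $b_t\ge\frac{\delta^2}2(1-K^t/N)$. For $t=\lfloor32/(\varepsilon\delta^2)\rfloor+1$ we have $b_t<\delta^2/4$, and therefore $N<2K^t\le K^{34/(\varepsilon\delta^2)}$. ■

Let $I$ be the set of leaders. For the purpose of counting, pool the elements of $I$ again with tolerance $1$. Let $I_0\subseteq I$ be the resulting leaders.

*The size of $I_0$.* We identify leaders with their centers, which are distinct by (5). Put $S_1=I_0$. Suppose $S_t$ has at least two points and diameter $R_t$. By (5) with $\theta=1$, all radii in $S_t$ are at most $R_t$.

By Lemma 6, a maximal subset of $S_t$ with pairwise distances above $R_t/8$ has at most $N_0=K^{2176/\varepsilon}$ points. The balls of radius $R_t/8$ around these points cover $S_t$. Let $S_{t+1}$ be a largest intersection of one such ball with $S_t$. Then

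$$|S_{t+1}|\ge|S_t|/N_0,\qquad R_{t+1}\le R_t/4 .$$

The process ends at a single point, $S_{n+1}=\{y\}$. In each $S_t$ with $t\le n$, choose a point farthest from $y$. Its distance $r_t$ from $y$ lies in $[R_t/2,R_t]$, so $r_{t+1}\le r_t/2$. Its radius is at most $r_t$, again by (5). Lemma 5 gives $n\le96K/\varepsilon$. Hence

$$|I_0|\le N_0^{\,n}\le\exp(CK\ln K/\varepsilon^2).$$

*The followers of one $j\in I_0$.* Let $i\in I$ follow $j$ in the second pooling, and put $r_i=|a_i-a_j|$. Both were leaders in the first pooling, so

$$\sqrt\varepsilon\,s_i<r_i\le s_i .$$

Sort these followers into classes $2^l\le s_i<2^{l+1}$, $l\in\mathbb Z$. Within a class, Lemma 6 applies with $R=2^{l+2}$ and $\delta=\sqrt\varepsilon/4$. Each class thus has at most $K^{544/\varepsilon^2}$ members.

Let $g=\lceil\log_2(4/\sqrt\varepsilon)\rceil$. Choose one member from every $g$-th nonempty class, starting from the highest. Their distances $r_i$ fall by a factor of at least two at each step. Lemma 5 with $\kappa=\varepsilon^{-1/2}$ shows that there are at most $96gK/\varepsilon^2$ nonempty classes.

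Altogether,

$$|I|\le|I_0|\Big(1+\frac{96gK}{\varepsilon^2}K^{544/\varepsilon^2}\Big)\le\exp(CK\ln K/\varepsilon^2). \qquad\blacksquare$$

### A.6 Proof of Theorem 1

By Lemma 1, a robust rule with factor $\alpha$ uses only $\alpha$-irreducible subsamples. Proposition 1 then gives $\rho=\infty$ when $L<2^{K-1}$. Otherwise it gives

$$\rho-1\ge\frac{K-1}{h+2-K}\ge\frac12\cdot\frac{K}{h+2-K}.$$

Proposition 2 bounds $\rho-1$ below by a multiple of the second term of $\psi$. Averaging the two bounds gives $\rho-1\ge c\psi$.

For the upper bound, let $C_1\ge1$ be the constant in Proposition 4, and put $\varepsilon=\sqrt{C_1K\ln K/(h\ln2)}$.

If $\varepsilon\le1/2$, that proposition uses at most $2^h$ types and gives $\rho-1\le4\varepsilon\le C\psi$.

If $\varepsilon>1/2$, the second term of $\psi$ exceeds a positive universal constant. Proposition 3 then gives

$$\rho\le306^2\Big(1+\frac K{h+2-K}\Big)\le C\psi. \qquad\blacksquare$$

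### A.7 Proof of Proposition 5

Let $|X|=n$, and let $\Lambda\ge\ln(2n)$ be large. For each $S\subseteq X$ and $y\in S$, define a primitive $p_{S,y}$ as follows. It gives probability $\exp(-\Lambda^{|S|})$ to each outcome in $S\setminus\{y\}$, and probability $\exp(-\Lambda^{n+1})$ to each outcome outside $S$. The remainder, which is at least $1/2$, goes to $y$.

The rule's decomposition of the uniform sample contains a subsample $\nu$ satisfying (1). Let $p_{S,y}$ be its best primitive, and let $H=-\sum_x\nu(x)\ln p_{S,y}(x)$. Then

$$H\ge\Lambda^{|S|}\nu(S\setminus\{y\})+\Lambda^{n+1}\nu(X\setminus S)\ge\Lambda/n .$$

For large $\Lambda$, it follows that $F_1(\nu)\ge H-\ln n\ge H/2$.

Now mix $p_{(X\setminus S)\cup\{y\},\,y}$ and $p_{S\setminus\{y\},\,y'}$ with equal weights, for any $y'\in S\setminus\{y\}$. If $S=\{y\}$, use the first primitive alone. The divergence is at most the cross-entropy, so

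$$F_2(\nu)\le2\ln2+\Lambda^{|S|-1}\nu(S\setminus\{y\})+\Lambda^n\nu(X\setminus S)\le2+H/\Lambda .$$

Therefore $F_1(\nu)/(1+F_2(\nu))\ge\Lambda/(6n+2)$, which exceeds $A$ for large $\Lambda$.

The primitives have full support, so $F_1$ and $F_2$ are finite and continuous. Take a reweighting that keeps all shares positive and puts almost all weight on $\nu$. Its sample has full support, and by robustness the rule returns this reweighting. The claimed inequality holds at that sample. ■
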